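# The Oracle Complexity of Intersection Problems with Simultaneous Delta-Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a delta-matroid $(V,\mathcal D)$ and a matroid on $V$, consider the problem of finding a largest set that is both feasible and independent. It contains matroid intersection, which is polynomially solvable, and matroid parity, which is intractable in the oracle model.

We determine its query complexity, up to a polynomial factor, for every prescribed simultaneous delta-matroid, that is, every projection of an even delta-matroid. The complexity is $2^t$, where $t$ is the largest number such that $\mathcal D$ has a minor whose feasible sets are the unions of $t$ disjoint pairs. Thus a minor-closed class of simultaneous delta-matroids has polynomial query complexity exactly when it does not contain the matroid parity constraints of all sizes. For projected linear delta-matroids, the upper bound also holds for the running time.

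We obtain a second dichotomy for finding a common feasible set when the oracle hides a simultaneous delta-matroid. The obstructions are then the twistings of the same minors. The upper bound is $|V|^{t+O(1)}$, and for deterministic algorithms this exponent is optimal in the worst case up to an additive constant.

**Keywords:** delta-matroid, matroid intersection, matroid parity, oracle complexity, excluded minor

## 1 Introduction

For two families of subsets of an $n$-element set $V$, the *intersection problem* asks for a largest common member. If both families are matroids given by oracles, it can be solved in polynomial time [5]. If one is a matroid and the other consists of all unions of given disjoint pairs, it is the *matroid parity problem*, which needs exponentially many queries [9, 14]. We call the latter family a *pairing*.

Both constraints are delta-matroids. A nonempty family $\mathcal D$ of subsets of $V$, called *feasible* sets, is a *delta-matroid* [1] if it has the following property.

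**(DM)** For any $F,F'\in\mathcal D$ and $u\in F\triangle F'$, some $v\in F\triangle F'$ satisfies $F\triangle\{u,v\}\in\mathcal D$.

Kakimura and Takamatsu [10] classified intersection problems of a matroid and a delta-matroid. In their Table 1, every entry involving a general matroid or a general delta-matroid is exponential, while the linear entries are polynomial. The linear theory has since advanced: Koana and Wahlström [12] gave a randomized polynomial-time algorithm for two linear delta-matroids over a common field, a case left open in [10].

The exponential entries rest on particular hard instances. They do not tell us *which* constraints can be combined with an arbitrary matroid or delta-matroid. Fleiner, Frank, and Iwata [7] showed that disjoint precedence constraints on pairs can be combined with any matroid. The closest earlier work is that of Feder and Ford [6]. They gave oracle algorithms for finding a common feasible set in two cases: when neither delta-matroid has the minor $\{\emptyset,\{a,b\}\}$, and when one of them has neither this minor nor $\{\{a\},\{b\}\}$.

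In this paper, we answer the question for *simultaneous* delta-matroids. This class includes all even delta-matroids and all the projected linear delta-matroids of [10]. Let $\pi(\mathcal D)$ be the largest number of pairs in a pairing minor of $\mathcal D$. We show that a prescribed simultaneous $\mathcal D$ can be intersected with any matroid using $2^{\pi(\mathcal D)}n^{O(1)}$ queries. This is optimal up to a polynomial factor for each individual $\mathcal D$, even among randomized algorithms. If $\mathcal D$ is given as a projected linear delta-matroid, the same bound holds for the deterministic running time.

We also treat the case where the oracle hides a simultaneous delta-matroid. Let $\tau(\mathcal D)$ be the largest number of pairs in a minor of $\mathcal D$ that is a twisted pairing. We find a common feasible set with $n^{\tau(\mathcal D)+O(1)}$ queries, and show that $\Omega(2^{\tau(\mathcal D)})$ queries are necessary. Here the exponent of $n$ must grow with the parameter: for partition matroids, no deterministic algorithm improves on exhaustive search.

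The two cases of [6] correspond to $\pi=0$ and $\tau=0$, where no simultaneity assumption is needed. We show that the first result fails without this assumption already for $\pi\le1$. All our results are unweighted.

The algorithm groups elements into blocks and retains only the parity of each block. This idea descends from blossom shrinking [4], and it appears for delta-matroids in Kazda, Kolmogorov, and Rolínek [11] and in Mömke [16]. Our criterion for merging blocks is in the spirit of Lovász's proof of Tutte's theorem [13]. There are two new ingredients. First, a safe merge can be found with membership queries alone. Second, the blocks on which exhaustive search remains necessary yield a pairing minor of $\mathcal D$, or a twisted one. Both follow from a product property of optimal solutions.

Section 2 collects facts on delta-matroids and parity constraints. Section 3 states the main theorems, proves the lower bounds, and gives examples. Section 4 establishes the product property and the merging rule, and Section 5 presents the algorithm. Section 6 returns to the classification of [10].

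## 2 Delta-matroids and parity constraints

### 2.1 Minors and pairings

A delta-matroid is *even* if the sizes of its feasible sets have a common parity. The *twisting* of $\mathcal D$ by $Y$ is $\{F\triangle Y\mid F\in\mathcal D\}$. Its *projection* along $R$ is $\{F\setminus R\mid F\in\mathcal D\}$. We call a projection of an even delta-matroid *simultaneous*. This agrees with the definition by simultaneous exchange used in [10]; see [3, 17].

A *linear* delta-matroid is a twisting of the family of index sets of nonsingular principal submatrices of a skew-symmetric matrix with zero diagonal. The *matching delta-matroid* of a graph consists of the vertex sets $\partial M$ of its matchings $M$. Both are even, as is the base family of a matroid.

For $F\in\mathcal D$ and $S\subseteq V$, the delta-matroid
$$\mathcal D[S;F]=\{A\subseteq S\mid (F\setminus S)\cup A\in\mathcal D\}$$
is a *minor* of $\mathcal D$. A *pairing of size $t$* has a ground set partitioned into $t$ pairs, and its feasible sets are the unions of pairs. We write $\pi(\mathcal D)$ and $\tau(\mathcal D)$ for the largest size of a minor that is a pairing and a twisting of a pairing, respectively. Neither parameter increases when we take a minor.

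In an even delta-matroid, the element $v$ in (DM) differs from $u$. We call the passage from $F$ to $F\triangle\{u,v\}$ an *exchange toward $F'$ at $u$*, with *partner* $v$. Distinct elements $u,v$ are *$F$-neighbors* if $F\triangle\{u,v\}$ is feasible.

**Lemma 2.1.** *Let $F$ be feasible in an even delta-matroid, and let $u\notin P$ have no $F$-neighbor in $P$. The following hold for every $A\subseteq P$.*

(i) *$F\triangle A\triangle\{u\}$ is infeasible.*

(ii) *If $v\notin P$ is an $F$-neighbor of $u$, then $F\triangle A$ is feasible if and only if $F\triangle A\triangle\{u,v\}$ is feasible.*

*Proof.* If the set in (i) were feasible, an exchange from $F$ toward it at $u$ would give a neighbor in $P$.

For (ii), exchange from $F\triangle A$ toward $F\triangle\{u,v\}$ at $u$. For the converse, exchange from $F\triangle A\triangle\{u,v\}$ toward $F$ at $v$. In either case, a partner in $A$ would contradict (i). Hence the exchanged pair is $\{u,v\}$. □

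### 2.2 Parity systems

A *parity system* is an even delta-matroid together with a partition of its ground set into *classes*, each having a prescribed parity. A set $F$ *satisfies* a class $C$ if $|F\cap C|$ has the prescribed parity, and *violates* it otherwise. The *deficiency* $\delta(F)$ is the number of violated classes. All feasible sets have deficiencies of the same parity. A feasible set is *optimal* if it minimizes $\delta$, and *perfect* if $\delta(F)=0$.

Two sets $F,F'$ *disagree* on $C$ if $|(F\triangle F')\cap C|$ is odd. A set $H$ lies *between* them if $F\triangle H\subseteq F\triangle F'$.

Suppose that feasible sets $F,F'$ disagree on $C$. The *walk from $F$ toward $F'$ at $C$* starts with $H=F$ and with $C$ as the *active* class. In each step, we exchange from $H$ toward $F'$ at an element of the active class, and the class of the partner becomes active. The walk ends when the active class is some $C'\ne C$ on which $F$ and $F'$ disagree.

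The next lemma is a constructive instance of the closure of delta-matroids under composition [2].

**Lemma 2.2.** *The walk is well defined and takes polynomial time with a membership oracle. Every set $H$ on it lies between $F$ and $F'$. It disagrees with $F$ exactly on $C$ and the active class, or on no class if these coincide. The final set differs from $F$ in exactly one element of $C'$.*

*Proof.* The assertions about $H$ follow by induction. They imply that, until the walk ends, $H$ and $F'$ disagree on the active class. Hence the next exchange exists. Each step decreases $|H\triangle F'|$, and the walk ends at its first visit to $C'$. □

Let $\mathcal R$ be a family of classes, and let $\delta_{\mathcal R}$ count the violated classes in $\mathcal R$. Suppose that a feasible set $F$ violates $C\in\mathcal R$. A *descent of $F$ at $C$* is a feasible set that disagrees with $F$ exactly on $C$ and one more class, which is either violated by $F$ or outside $\mathcal R$. A descent decreases $\delta_{\mathcal R}$.

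**Lemma 2.3.** *Given feasible sets $F,F'$, we can find the following in polynomial time with a membership oracle.*

(i) *A feasible set $F''$ with $\delta_{\mathcal R}(F'')\le\delta_{\mathcal R}(F')$ that satisfies every class of $\mathcal R$ satisfied by $F$.*

(ii) *A descent of $F$, provided that $\delta_{\mathcal R}(F')<\delta_{\mathcal R}(F)$.*

*Proof.* While $F'$ violates a class of $\mathcal R$ that $F$ satisfies, walk from $F'$ toward $F$ at that class. This does not increase $\delta_{\mathcal R}(F')$, and it removes two disagreements. This proves (i). For (ii), walk from $F$ toward $F''$ at a class of $\mathcal R$ violated by $F$ and satisfied by $F''$. □

### 2.3 Parity oracles and projections

A *parity oracle* for an even delta-matroid receives disjoint sets with prescribed parities, and returns a feasible set violating as few of them as possible. With singletons as input, it tests membership.

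It also provides a parity oracle for any minor $\mathcal D[S;F]$. To see this, add the singletons outside $S$, with the parities of $F$, and apply Lemma 2.3(i) to the answer.

In running times, we count an oracle call or a field operation as one step.

**Lemma 2.4.** *A parity oracle can be implemented in polynomial time for a linear delta-matroid given by a matrix and a twisting, and for a twisting of the matching delta-matroid of a given graph.*

*Proof.* We may assume that the input sets partition the ground set, by trying both parities for the remainder. A twisting only changes the prescribed parities.

The even subsets of a set are represented over any field by the skew-symmetric matrix with ones above the diagonal. Hence the sets satisfying all classes form a linear delta-matroid $\mathcal P$, and $\delta(F)=\min_{P\in\mathcal P}|F\triangle P|$. Geelen, Iwata, and Murota [8] maximize $|F_1\triangle F_2|$ over two linear delta-matroids on a common field in polynomial time. Twisting one of them by the ground set turns this into the required minimization.

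For a graph, add a new vertex to a class $C$ whenever $|C|$ does not have the prescribed parity. Then join all vertices in each class by new edges. A maximum extension of an original matching $M$ by new edges leaves exactly $\delta(\partial M)$ vertices uncovered. Thus one maximum matching computation suffices. □

The *layers* of a delta-matroid are its family of even feasible sets and its family of odd feasible sets.

**Lemma 2.5.** *Let $\mathcal D$ be a projection of an even delta-matroid $\tilde{\mathcal D}$. Each nonempty layer $\mathcal L$ of $\mathcal D$ is an even delta-matroid with*
$$\pi(\mathcal L)\le\pi(\mathcal D)+1,\qquad \tau(\mathcal L)\le\tau(\mathcal D)+1.$$
*A parity oracle for $\tilde{\mathcal D}$ provides one for $\mathcal L$. If both layers are nonempty, every feasible set differs in one element from a member of the other layer.*

*Proof.* Let $R$ be the set projected out. In each $F\in\tilde{\mathcal D}$, replace $F\cap R$ by a new element $z$ if its size is odd, and by nothing otherwise. Lemma 2.2, with $R$ and the remaining singletons as classes, shows that the resulting family $\hat{\mathcal D}$ is an even delta-matroid. Substituting $R$ for $z$ gives a parity oracle for it. The nonempty layers are its minors on $V$, and an exchange at $z$ proves the last assertion.

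Let $\mathcal L[S;F]$ be a possibly twisted pairing, and let $\hat F\in\hat{\mathcal D}$ correspond to $F$. If $z$ has no $\hat F$-neighbor in $S$, Lemma 2.1(i) gives $\mathcal D[S;F]=\mathcal L[S;F]$. Otherwise, take a neighbor $a\in S$, and let $P$ be $S$ without the pair containing $a$. Lemma 2.1 with $u=a$ and $v=z$ gives $\mathcal D[P;F\triangle\{a\}]=\mathcal L[P;F]$. □

## 3 Intersection with a prescribed delta-matroid

Let $\mathcal D$ be a simultaneous delta-matroid on an $n$-element set $V$. We regard $\mathcal D$ as known and count the queries to the other family.

We say that $\mathcal D$ is *effectively given* if it is presented as a projection of an even delta-matroid with a parity oracle. By Lemma 2.4, this includes projections of linear delta-matroids and of twisted matching delta-matroids. In time bounds, the factor $n^{O(1)}$ includes a polynomial in the size of this presentation. All constants in $O(1)$ are absolute.

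Our main results are the following two theorems.

**Theorem 3.1.** *Let $\mathcal D$ be a simultaneous delta-matroid with $t=\pi(\mathcal D)$. Let a matroid $(V,\mathcal I)$ be given by an independence oracle.*

(i) *A deterministic algorithm finds a largest member of $\mathcal D\cap\mathcal I$, or reports that none exists, with $2^t n^{O(1)}$ queries. If $\mathcal D$ is effectively given, it runs in $2^t n^{O(1)}$ time.*

(ii) *If $t\ge2$, every algorithm for this $\mathcal D$ with error probability at most $1/3$ needs at least $\frac13\binom{t}{\lfloor t/2\rfloor}$ queries on some matroid.*

**Theorem 3.2.** *Let $\mathcal D$ be a simultaneous delta-matroid with $t=\tau(\mathcal D)$. Let a simultaneous delta-matroid $(V,\mathcal F)$ be given by a membership oracle and one feasible set.*

(i) *A deterministic algorithm finds $D\in\mathcal D$ and $F\in\mathcal F$ minimizing $|D\triangle F|$ with $n^{t+O(1)}$ queries. If $\mathcal D$ is effectively given, it runs in $n^{t+O(1)}$ time.*

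(ii) *If $t\ge2$, deciding whether $\mathcal D\cap\mathcal F\neq\emptyset$ with error probability at most $1/3$ needs at least $2^t/3$ queries on some even $\mathcal F$.*

(iii) *If $\mathcal D$ consists of the transversals of $t\ge2$ disjoint sets of size $n/t\ge2$, every deterministic algorithm for this decision needs $(n/t)^t$ queries on some even $\mathcal F$.*

The upper bounds are proved in Section 5. The algorithms need not know $t$.

### 3.1 Lower bounds

*Proof of Theorem 3.1(ii).* We use the construction of [9, 14]. Let $\mathcal D[S;F]$ be a pairing of size $t$, and put $k=\lfloor t/2\rfloor$. Any two unions of $k$ pairs differ in at least four elements. Hence deleting any collection of these unions from the $2k$-subsets of $S$ leaves the bases of a sparse paving matroid. Add the elements of $F\setminus S$ as coloops and the remaining elements as loops.

Let $\mathcal I_0$ be obtained by deleting all these unions, and $\mathcal I_T$ by deleting all except $T$. A common set of size $|F\setminus S|+2k$ exists for $\mathcal I_T$ but not for $\mathcal I_0$. The two oracles differ only on sets whose intersection with $S$ is $T$. On input $\mathcal I_0$, the algorithm must therefore query such a set with probability at least $1/3$. Summing over $T$ proves the bound. □

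For Theorem 3.2, let $K_1,\dots,K_t$ be disjoint nonempty sets with $t\ge2$. A *transversal* consists of one element from each. For a family $\mathcal T$ of transversals, let $\mathcal F_{\mathcal T}$ consist of the sets $F\subseteq\bigcup_i K_i$ with $|F|\equiv t\pmod 2$ such that

- some $|F\cap K_i|$ is even, or
- $F$ contains an odd number of members of $\mathcal T$.

**Lemma 3.3.** *The family $\mathcal F_{\mathcal T}$ is an even delta-matroid, and its feasible transversals are the members of $\mathcal T$.*

*Proof.* The second assertion is immediate. Let $F,F'\in\mathcal F_{\mathcal T}$, let $u\in F\triangle F'$, and put $Z=F\triangle\{u\}$. Then $Z\triangle F'$ has odd size, and $Z$ meets an odd number of the sets $K_i$ evenly. If this number is at least three, any $v\in Z\triangle F'$ is a partner.

Otherwise, let $K$ be the unique set met evenly. Any $v\in(Z\triangle F')\setminus K$ is a partner, so assume $Z\triangle F'\subseteq K$. Then $F'$ meets every $K_i$ oddly. For $A\subseteq K$, let $y(A)\in\mathrm{GF}(2)$ be the number of members of $\mathcal T$ contained in $(Z\setminus K)\cup A$. This function is linear in the incidence vector of $A$. Hence
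$$\sum_{v\in Z\triangle F'}y\bigl((Z\cap K)\triangle\{v\}\bigr)=y(Z\cap K)+y(Z\triangle F')=y(F'\cap K)=1 .$$
A nonzero term gives a partner. □

*Proof of Theorem 3.2(ii) and (iii).* As the initial feasible set, we use one that meets two of the sets $K_i$ evenly. It is feasible for every $\mathcal T$.

For (ii), twisting both delta-matroids by the same set does not change the problem. We may thus assume that $\mathcal D[S;F]$ consists of the transversals of $t$ pairs. Take
$$\mathcal F=\{(F\setminus S)\cup A\mid A\in\mathcal F_{\mathcal T}\}.$$
The instances $\mathcal T=\emptyset$ and $\mathcal T=\{T\}$ have different answers, and their oracles differ on one set only. There are $2^t$ choices of $T$, so the preceding argument applies.

For (iii), run the algorithm with $\mathcal T=\emptyset$. Each answer imposes at most one homogeneous linear equation over $\mathrm{GF}(2)$ on the incidence vector of $\mathcal T$, which has $(n/t)^t$ coordinates. After fewer queries than this, some nonempty $\mathcal T$ is consistent with all the answers. □

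### 3.2 Examples

**Example 3.1. (matroid and master/slave constraints)** The base family and the independent set family of a matroid have $\pi=0$. A 2-master/slave constraint [10, Example 3.1] is a direct sum of free elements, one-way pairs $\{\emptyset,\{a\},\{a,b\}\}$, and two-way pairs $\{\emptyset,\{a,b\}\}$. Here $\pi$ is the number of two-way pairs. The case $\pi=0$ is the problem of [7]. □

**Example 3.2. (quasi-tree constraint)** Let a connected graph be cellularly embedded in an orientable surface of genus $g$. A *quasi-tree* is a spanning ribbon subgraph with one boundary component. The edge sets of quasi-trees form a linear delta-matroid over $\mathrm{GF}(2)$, and their sizes differ by at most $2g$ (see [15]). Thus $\pi\le g$. A largest quasi-tree that is independent in an arbitrary matroid can therefore be found in $2^gn^{O(1)}$ time. □

**Example 3.3. (matching constraint)** For the matching delta-matroid of a graph $G$, both $\pi$ and $\tau$ equal the largest size of an induced matching.

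An induced matching clearly gives a pairing minor. Conversely, let $\mathcal D[S;F]$ be a twisted pairing, and take matchings $M,M'$ with $\partial M=F$ and $\partial M'=F\triangle S$. Each path of $M\triangle M'$ can be switched alone, so its ends form one of the pairs. After switching some paths in both matchings, we may choose an edge $e_i\in M'\setminus M$ on each path.

Suppose that an edge of $G$ joins $e_i$ and $e_j$ with $i\ne j$. Together with one piece of each of the two paths, it forms an $M$-alternating path whose ends lie in different pairs. Switching this path gives a feasible set that the minor excludes. Hence the edges $e_i$ form an induced matching. □

**Example 3.4. (a non-simultaneous constraint)** Let $\mathcal D$ consist of a pairing of size $t$ together with all odd subsets of its ground set. Any family containing all odd sets satisfies (DM). Every four-element minor has at least eight feasible sets, so $\pi(\mathcal D)\le1$. Nevertheless, the proof of Theorem 3.1(ii) applies to the $t$ pairs and gives an exponential lower bound. Thus Theorem 3.1(i) does not extend to all delta-matroids. □

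## 4 Optimal sets of a parity system

### 4.1 A product property

The families of classes violated by the optimal sets of a parity system are the bases of a matroid $\mathbf N$ on the classes. Indeed, let $F,F'$ be optimal, and let $C$ be violated by $F$ only. By optimality, the walk from $F$ toward $F'$ at $C$ ends at a class violated by $F'$ only. This is the base exchange axiom.

For a flat $\Phi$ of $\mathbf N$, call an optimal set *full* if it violates exactly $\operatorname{rank}\Phi$ classes of $\Phi$.

**Lemma 4.1.** *Let $P$ be the union of the classes in a flat $\Phi$. If $F$ and $F'$ are full, then $(F\setminus P)\cup(F'\cap P)$ is feasible and full.*

*Proof.* For a full set $F$, let $L(F)$ be the family of sets $A\subseteq P$ such that $(F\setminus P)\cup A$ is feasible. It suffices to show that $L(F)$ does not depend on $F$, since fullness then follows by counting violated classes.

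Let $u$ lie in a class outside $\Phi$ that is violated by $F$. Then $u$ has no $F$-neighbor in $P$. Such a neighbor would either decrease the deficiency or give an optimal set violating more than $\operatorname{rank}\Phi$ classes of $\Phi$. For any $F$-neighbor $v$ of $u$, we call $F\triangle\{u,v\}$ a *shift* of $F$. A shift is full, and it has the same family $L$ by Lemma 2.1(ii).

Suppose that $L(F)\ne L(F')$ for some full sets $F,F'$. Call such a pair *minimal* if $S=(F\triangle F')\setminus P$ is as small as possible. Clearly $S\ne\emptyset$. Every minimal pair has the following property.

$(*)$ No class violated by $F$ or by $F'$ meets $S$.

Otherwise, an exchange toward the other set, at an element of $S$ in that class, would be a shift that decreases $|S|$.

We claim that if $F\triangle\{u,v\}$ is a shift of $F$, then $(F\triangle\{u,v\},\,F'\triangle\{u,v\})$ is again a minimal pair, with the same $S$. By $(*)$, the class of $u$ avoids $S$, so $F'$ violates it too. If $v\in S$, then $(F\triangle\{u,v\},F')$ is a minimal pair that contradicts $(*)$ at $u$. Hence $v\notin S$.

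Now exchange from $F'$ toward $F\triangle\{u,v\}$ at $u$. This is a shift, so its partner $w$ lies in $S\cup\{v\}$. If $w\in S$, then $(F,F'\triangle\{u,w\})$ is a minimal pair that contradicts $(*)$ at $u$. Thus $w=v$, which proves the claim.

Choose a class $C$ meeting $S$. Since $C$ lies outside the flat $\Phi$, some full set $Y$ violates $C$. All full sets violate equally many classes outside $\Phi$. Hence, as long as $F$ satisfies $C$, some class outside $\Phi$ is violated by $F$ and not by $Y$. An exchange toward $Y$ in that class is a shift and decreases $|F\triangle Y|$.

After finitely many shifts, $F$ violates $C$. By the claim, it still belongs to a minimal pair with the same $S$. This contradicts $(*)$. □

### 4.2 Merging two classes

To *merge* two classes is to replace them by their union and add their prescribed parities. This lowers the deficiency of a set by two if it violated both classes, and leaves it unchanged otherwise. Since all deficiencies have the same parity, the minimum deficiency is preserved whenever no optimal set violates both classes.

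**Lemma 4.2.** *Let $F,F'$ be feasible sets of deficiency $d$ that both violate a class $C$. Suppose that $(F\setminus C)\cup(F'\cap C)$ is infeasible. In polynomial time with a membership oracle, we can find either a feasible set of deficiency less than $d$, or a class $C'\ne C$ with the following property: if the minimum deficiency is $d$, then no optimal set violates both $C$ and $C'$.*

*Proof.* We stop whenever we meet a feasible set of deficiency less than $d$. First, we bring $F$ closer to $F'$ by two operations.

1. Suppose that $u\in F\triangle F'$ lies in a class other than $C$ that is violated by $F$. An $F$-neighbor of $u$ in $C$ would give deficiency $d-2$. If there is none, exchange toward $F'$ at $u$. The hypotheses persist by Lemma 2.1(ii).
2. If two elements of $(F\triangle F')\cap C$ are $F$-neighbors, exchange them. This leaves $(F\setminus C)\cup(F'\cap C)$ unchanged.

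When neither operation applies, $F$ and $F'$ violate the same classes. Moreover, $(F\triangle F')\cap C$ is nonempty by the infeasibility hypothesis.

Put $H_0=F$ and choose $u_0\in(F\triangle F')\cap C$. Given $H_l$ and $u_l$, let $v_{l+1}$ be a partner in an exchange from $H_l$ toward $F'$ at $u_l$. If $v_{l+1}\in C$, stop and put $k=l$. Otherwise, let $C_{l+1}$ be the class of $v_{l+1}$, and put $H_{l+1}=H_l\triangle\{u_l,v_{l+1}\}$. Unless the deficiency has dropped, $C_{l+1}$ is violated by $H_{l+1}$ and satisfied by $F'$. We can therefore choose $u_{l+1}\in C_{l+1}\cap(H_{l+1}\triangle F')$. The process stops because $|H_l\triangle F'|$ decreases.

For $0\le l\le k$, define
$$Z_l=H_l\triangle\{u_l\},\qquad \Gamma_l=\{e\mid Z_l\triangle\{e\}\text{ is feasible}\},\qquad T_l=\Gamma_l\cap C.$$
Each $Z_l$ violates exactly $d-1$ classes, and $v_{l+1}\in\Gamma_l$. For $l<k$, we have $Z_l\triangle Z_{l+1}\subseteq C_{l+1}$.

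We have $u_0\in T_0$. Since the second operation does not apply, we also have $v_{k+1}\in T_k\setminus T_0$. Let $j$ be the first index with $T_j\notin\{\emptyset,T_0\}$, and let $i$ be the last index before $j$ with $T_i=T_0$. We output $C'=C_{i+1}$.

Suppose that the minimum deficiency is $d$ and that an optimal set violates both $C$ and $C'$. Let $\Phi$ be the closure of $\{C\}$ in $\mathbf N$, and let $P$ be its union. Then $\Phi$ has rank one and $C'\notin\Phi$.

Let $h$ be the first index after $i$ with $\Gamma_h\cap P\ne\emptyset$. Then $h\le j$. For $i<l<h$, the element $v_{l+1}\in\Gamma_l$ lies outside $P$. Hence none of $C_{i+1},\dots,C_h$ belongs to $\Phi$, and so $Z_i\cap P=Z_h\cap P$.

Take any $e\in\Gamma_i\cap P$ and $f\in\Gamma_h\cap P$. The sets $Z_i\triangle\{e\}$ and $Z_h\triangle\{f\}$ are optimal, and they violate the classes of $e$ and $f$, respectively. Thus they are full. By Lemma 4.1, both $Z_i\triangle\{f\}$ and $Z_h\triangle\{e\}$ are feasible. Therefore $\Gamma_i\cap P=\Gamma_h\cap P$. This gives $T_h=T_0$, contrary to the choice of $i$ and $j$. □

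## 5 Algorithm via merging blocks

The upper bounds follow from the next theorem.

**Theorem 5.1.** *Let $\mathcal D_1,\mathcal D_2$ be even delta-matroids on an $n$-element set $V$. Suppose that $\mathcal D_1$ is given by a membership oracle and one feasible set, and $\mathcal D_2$ by a parity oracle. We can find $X_1\in\mathcal D_1$ and $X_2\in\mathcal D_2$ minimizing $|X_1\triangle X_2|$ in $n^{\tau(\mathcal D_2)+O(1)}$ time. If $\mathcal D_1$ is the base family of a matroid with an independence oracle, then $2^{\pi(\mathcal D_2)}n^{O(1)}$ time suffices.*

We refer to the latter situation as the *matroid case*. A *solution* is any $X=(X_1,X_2)\in\mathcal D_1\times\mathcal D_2$. Sections 5.1–5.3 test whether a given solution $X^0$ with $d=|X^0_1\triangle X^0_2|>0$ is optimal. Section 5.4 turns this test into an optimization algorithm.

### 5.1 Testing optimality

We maintain a partition of $V$ into *blocks*, initially the singletons. A solution is a feasible set of the direct sum of $\mathcal D_1$ and $\mathcal D_2$ on two copies of $V$. The two copies of a block form one class, with even prescribed parity. Thus $X$ violates a block exactly when $X_1$ and $X_2$ disagree on it.

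Blocks are merged only as Lemma 4.2 prescribes. If $X^0$ is optimal, the minimum deficiency therefore remains $d$. Accordingly, we stop and answer "not optimal" whenever a solution in our possession has deficiency less than $d$. We check this after every merge.

Some blocks are *labeled*. Each labeled block $C$ has a *witness* $W^C$, which is a solution of deficiency $d$ that violates $C$. Initially, we label the blocks violated by $X^0$, with $X^0$ as their witness. A block with at least two elements is *large*. We maintain the following invariant.

**(L)** Every large block $C$ is labeled, and some $G\in\mathcal D_2$ satisfies $\emptyset\ne G\triangle W^C_2\subseteq C$. In the matroid case, moreover, $|G|\ne|W^C_2|$.

A labeled block $C$ is *on* in a set $A\subseteq V$ if $|A\cap C|\equiv|W^C_1\cap C|\pmod 2$, and *off* otherwise. Let $\varphi(A)$ be the number of blocks that are on in $A$. A solution $X$ of deficiency $d$ is *regular* if every block it violates is labeled and on in $X_1$. For any solution $Y$ and any regular solution $X$, we have
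$$\delta(Y)\ge\varphi(Y_1)-\varphi(Y_2),\qquad d=\varphi(X_1)-\varphi(X_2). \tag{1}$$

Call a solution *useful* if its deficiency is less than $d$, or if it has deficiency $d$ and is not regular.

**Lemma 5.2.** *Given a useful solution $Y$, we can in polynomial time answer "not optimal," label a new block, or merge some blocks into a labeled block, preserving* (L).

*Proof.* Assume $\delta(Y)=d$. If $Y$ violates an unlabeled block, we label it with witness $Y$.

Otherwise, $Y$ violates a labeled block $C$ that is off in $Y_1$. Put $W=W^C$ and $B=C$. Let $\hat W$ coincide with $Y$ on $B$ and with $W$ elsewhere, in both components. Since $|\hat W_1|\not\equiv|W_1|\pmod2$, it is not a solution. Lemma 4.2 therefore supplies a block to merge into $B$.

We repeat this with the same $W$ and $Y$, updating $\hat W$, until $B$ contains a block that was large before this procedure, or $\hat W$ is a solution. Both $W$ and $Y$ continue to violate $B$, since otherwise their deficiency has dropped.

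If $B$ contains a previously large block, it inherits that block's witness, and (L) holds. Otherwise, $B$ is a union of former singletons, and we take $W$ as its witness. Write $C=\{c\}$. Since the deficiencies have not dropped,
$$(W_1\triangle W_2)\cap B=(Y_1\triangle Y_2)\cap B=\{c\}.$$
Furthermore, $W_1$ and $Y_1$ differ at $c$. Hence $\hat W_2\ne W_2$ and
$$|\hat W_2|-|\hat W_1|=|W_2|-|W_1|\pm2 .$$
In the matroid case, $|\hat W_1|=|W_1|$. Thus $G=\hat W_2$ satisfies (L). □

**Lemma 5.3.** *Let $X$ be regular. Given $F\in\mathcal D_1$ with $\varphi(F)<\varphi(X_1)$, or $F\in\mathcal D_2$ with $\varphi(F)>\varphi(X_2)$, we can find a useful solution in polynomial time.*

*Proof.* We treat the first case. The second follows by interchanging the two components and the words "on" and "off."

Apply Lemma 2.3(ii) to $\mathcal D_1$, with the labeled blocks as $\mathcal R$ and with "on" in the role of "violated." We may then assume that $F$ is a descent of $X_1$ at a block $C$. That is, $F$ and $X_1$ disagree exactly on $C$ and $C'$, where $C$ is on in $X_1$, and $C'$ is on in $X_1$ or unlabeled.

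If $X$ violates $C$, then $(F,X_2)$ is useful. Indeed, it satisfies $C$. It either repairs $C'$ as well, or newly violates $C'$, which is unlabeled or off in $F$. If $X$ violates $C'$, then $C'$ is on in $X_1$, and the same argument applies with the two blocks interchanged.

Assume that $X$ violates neither. Since $W^C$ violates $C$ and has deficiency $d$, some block $A$ is violated by $X$ and not by $W^C$. Exchange from $X$ toward $W^C$ at an element of the class of $A$, obtaining $X'$. We may assume that $X'$ is regular, for otherwise it is useful. We shall find either a useful solution or a descent of $X'_1$ at the same block $C$. Since $X'$ is closer to $W^C$, iteration then proves the lemma.

If the exchange is in the second component or stays within $A$, then $F$ is still a descent at $C$. Otherwise, it is in the first component, and its partner lies in a block $B\ne A$. The solution $X'$ violates $B$, so $B$ is on in $X'_1$ and off in $X_1$. Hence $A,B,C,C'$ are distinct, and they are exactly the blocks on which $F$ and $X'_1$ disagree.

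Walk from $F$ toward $X'_1$ at $A$. If the walk ends at $B$, it gives a descent of $X'_1$ at $C$. If it ends at $C$ or $C'$, it gives a descent of $X_1$ at $A$. Since $X$ violates $A$, this yields a useful solution as above. □

The test is as follows.

**Step 1.** If some witness is not regular, apply Lemma 5.2 to it and repeat Step 1.

**Step 2.** Use the parity oracle to find $F\in\mathcal D_2$ maximizing $\varphi$. If $\varphi(F)>\varphi(W_2)$ for some witness $W$, apply Lemmas 5.3 and 5.2 and return to Step 1.

**Step 3.** Choose any witness $X$, and search for $F\in\mathcal D_1$ with $\varphi(F)<\varphi(X_1)$. If one exists, apply Lemmas 5.3 and 5.2 and return to Step 1. Otherwise, answer "optimal."

In the last case, $X_1$ minimizes $\varphi$ on $\mathcal D_1$ and $X_2$ maximizes it on $\mathcal D_2$. By (1), every solution $Y$ then satisfies $|Y_1\triangle Y_2|\ge\delta(Y)\ge d$. Hence the answer is correct.

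Each application of Lemma 5.2 either ends the test or decreases the number of blocks plus the number of unlabeled blocks. Thus there are $O(n)$ iterations. It remains to implement the search in Step 3.

### 5.2 Large blocks and pairing minors

The number of large blocks need not be small. The next lemma bounds the number of those that matter in Step 3.

**Lemma 5.4.** *In Step 3, let $C_1,\dots,C_m$ be the large blocks that are off in $X_1$. Then $m\le\tau(\mathcal D_2)$. In the matroid case, $m\le\pi(\mathcal D_2)$.*

*Proof.* Define a parity system on $\mathcal D_2$ alone. Each labeled block is a class, which is violated when it is off. The union $U$ of the unlabeled blocks, if nonempty, is one more class, with the parity of $|X_2\cap U|$.

By Step 2, the second components of all witnesses maximize $\varphi$. By evenness, every maximizer of $\varphi$ satisfies $U$. Hence the optimal sets of this system are exactly the maximizers. Each labeled block $C$ is off in $W^C_2$, so $U$ is the only possible loop of the matroid $\mathbf N$.

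Since $X$ is regular, each $C_j$ is also off in $X_2$. Thus $C_1,\dots,C_m$ are independent in $\mathbf N$. Let $P_j$ be the union of the blocks in the parallel class of $C_j$. The sets $P_j$ are pairwise disjoint. They have the following replacement property.

$(**)$ If optimal sets $F$ and $G$ both violate $C_j$, then $(F\setminus P_j)\cup(G\cap P_j)$ is optimal and violates the same classes as $F$.

To see this, apply Lemma 4.1 to the rank-one flat with union $P_j\cup U$. Then apply it to the rank-zero flat to restore $F\cap U$.

Next, pass by exchanges from $W^{C_j}_2$ to the set given by (L). All sets on the way coincide outside $C_j$. By evenness, they are all optimal and violate $C_j$. Choose two consecutive ones, $G_j$ and $G_j\triangle\{a_j,b_j\}$. In the matroid case, choose them with different sizes, so that $G_j$ contains both or neither of $a_j,b_j$.

Starting from $X_2$, replace its part in each $P_j$ by that of $G_j$, and call the result $F^*$. For each $j$, we could use $G_j\triangle\{a_j,b_j\}$ instead. Hence $(**)$ shows that $F^*\triangle A$ is feasible for every union $A$ of the pairs $\{a_j,b_j\}$.

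The set $F^*$ is optimal and violates every $C_j$. Thus elements of different pairs are not $F^*$-neighbors. Let $S$ be the union of the pairs. By Lemma 2.1(i), $F^*\triangle A$ is infeasible whenever $A\subseteq S$ contains exactly one element of some pair. Therefore $\mathcal D_2[S;F^*]$ is a twisted pairing of size $m$. In the matroid case, it is a pairing. □

### 5.3 Searching with few classes

**Lemma 5.5.** *Consider a parity system with $q$ classes on at most $n$ elements, given by a membership oracle and a feasible set $X$ of deficiency two. We can find a perfect set, or decide that none exists, in $n^{q+O(1)}$ time. For the base family of a matroid with an independence oracle, $2^qn^{O(1)}$ time suffices.*

*Proof.* We successively assign to classes $K$ an *anchor* $A_K\subseteq K$ that violates $K$. A set is *close* if, on each anchored class, it differs from the anchor in at most one element. We maintain two properties: $X$ is close, and if a perfect set exists, then a close perfect set exists.

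We use the following observation. If a set lies between two close sets and satisfies an anchored class $K$, then it differs from $A_K$ in exactly one element of $K$. Indeed, the difference is odd and has at most two elements.

Suppose that a close feasible set $Z$ violates exactly two classes $K,K'$, where $K$ is unanchored and $|(Z\triangle X)\cap K|\le1$. Then we may put $A_K=Z\cap K$. Clearly $X$ remains close. If $Y$ was a close perfect set, the walk from $Z$ toward $Y$ at $K'$ gives a perfect set that differs from $Z$ in one element of $K$. By the observation, this set is close.

Let $K_1,K_2$ be the classes violated by $X$. We first anchor both, using $Z=X$. Call a close feasible set a *candidate* if

- it satisfies every anchored class except possibly $K_2$, and
- it differs from $X$ in at most one element of the unanchored classes.

Since deficiencies are even, a candidate is either perfect or violates exactly $K_2$ and one unanchored class. In the second case, it provides a new anchor. We repeat until we find a perfect set or no candidate exists.

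If a close perfect set $Y$ exists, so does a candidate. Walk from $X$ toward $Y$ at $K_1$, and stop as soon as the active class is $K_2$ or is unanchored. By Lemma 2.2 and the observation, the resulting set is a candidate. Thus the procedure is correct.

We can search for a candidate by testing at most $(n+1)^{q+1}=n^{q+O(1)}$ sets. In the matroid case, first choose the changed unanchored element, if there is one. This determines whether $K_2$ is satisfied or equals its anchor. Then choose, for each satisfied anchored class, whether an element is added to the anchor or deleted from it. There are at most $(n+1)2^q$ choices. The sets obeying one choice are the bases of a direct sum of uniform matroids, so each choice can be tested by matroid intersection [5]. □

We now implement Step 3. If the desired set exists, Lemma 2.3 gives a descent $F$ of $X_1$ at a block $C$. Walk from $X_1$ toward $F$ at $C$, and stop when the active block is first neither $C$ nor off in $X_1$. Let $f$ be the last partner.

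The set $X_1\triangle F$ meets every off block evenly, so each off block visited is large. We thus obtain a descent that differs from $X_1$ only within
$$S=C\cup\{f\}\cup C_1\cup\dots\cup C_m .$$

Accordingly, we try each block $C$ that is on in $X_1$, and each element $f$ outside $C$ and outside the off blocks. We apply Lemma 5.5 to $\mathcal D_1[S;X_1]$ with the $m+2$ displayed classes. The parities are prescribed so that $X_1$ violates exactly $C$ and $\{f\}$. Any perfect set gives a descent.

By Lemma 5.4, the whole test runs within the bounds of Theorem 5.1.

### 5.4 Finding an optimal solution

*Proof of Theorem 5.1.* Start with any solution $X$, and suppose that it is not optimal. For $S\subseteq V$, apply the test to $\mathcal D_1[S;X_1]$ and $\mathcal D_2[S;X_2]$. This decides whether $X$ can be improved by changes within $S$. Deleting elements one at a time, we find a minimal such $S$ with $n$ tests.

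Apply Lemma 2.3(ii) to the direct sum of these minors, with singleton blocks. It shows that some improving solution disagrees with $X$ on exactly two classes. By minimality, this solution changes every element of $S$ in at least one component. Hence two elements of $S$ are changed in exactly one component, and all the others are changed in both. We find it by trying $O(n^2)$ possibilities.

After at most $n/2$ improvements, the solution is optimal. □

*Proof of Theorems 3.1(i) and 3.2(i).* A parity oracle for the known $\mathcal D$ makes no queries to the other family. It therefore suffices to prove the time bounds.

For Theorem 3.1, consider each $k$ from zero to the rank of the matroid. Let $\mathcal D_1$ consist of the independent sets of size $k$, which form a base family. Let $\mathcal D_2$ be the layer of $\mathcal D$ with the parity of $k$, if it is nonempty. By Theorem 5.1 and Lemma 2.5, we find a common set of size $k$, or decide that none exists, in $2^{\pi(\mathcal D)}n^{O(1)}$ time.

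For Theorem 3.2, apply Theorem 5.1 to every combination of a nonempty layer of $\mathcal F$ and a nonempty layer of $\mathcal D$. The last assertion of Lemma 2.5 provides an initial set in each nonempty layer of $\mathcal F$. □

## 6 Related intersection problems

The main theorems give the following classification.

**Corollary 6.1.** *Let $\mathscr C$ be a class of simultaneous delta-matroids closed under minors and isomorphism.*

(i) *Intersecting a prescribed member of $\mathscr C$ with an oracle matroid has polynomial query complexity if and only if $\mathscr C$ excludes some pairing.*

(ii) *Finding a common feasible set of a prescribed member and an oracle simultaneous delta-matroid has polynomial query complexity if and only if the twisted pairings in $\mathscr C$ have bounded size.*

*In the positive cases, the problems are solvable in polynomial time for effectively given members.*

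*Proof.* The two conditions say that $\pi$ and $\tau$, respectively, are bounded on $\mathscr C$. If a condition fails, $\mathscr C$ contains arbitrarily large members whose parameter is $n/2$. The assertions follow from Theorems 3.1 and 3.2. □

Part (i) refines the row for general matroids in [10, Table 1]. We next consider the column for general delta-matroids, where the matroid is prescribed.

**Theorem 6.2.** *Let $(V,\mathcal I)$ be a prescribed matroid with base family $\mathcal B$, and put $t=\tau(\mathcal B)$. Let a simultaneous delta-matroid $\mathcal F$ be given by a membership oracle and one feasible set. A largest member of $\mathcal I\cap\mathcal F$, if one exists, can be found with $n^{t+O(1)}$ queries. For $t\ge2$, at least $2^t/3$ queries are necessary. If the matroid is transversal and given by a bipartite graph, the upper bound also holds for the running time.*

*Proof.* Let $\mathcal B_k$ be the family of independent sets of size $k$. Suppose that a minor of $\mathcal B_k$ is a twisted pairing of size $s\ge2$. Its feasible sets have equal size, so they are the transversals of $s$ pairs. They are also the independent $s$-sets of a minor of the matroid.

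This matroid minor has rank $s$. Otherwise, an independent $(s+1)$-set would contain a whole pair, and so would one of its $s$-subsets. Hence $\tau(\mathcal B_k)\le\max\{t,1\}$, and we apply Theorem 3.2 to each $\mathcal B_k$. The lower bound follows from Theorem 3.2(ii), since a largest common set reveals whether $\mathcal B\cap\mathcal F\ne\emptyset$.

For a transversal matroid with bipartite graph $(V,U;E)$, add $|U|-k$ new vertices adjacent to all of $U$. Requiring that $U$ and the new vertices be covered exhibits $\mathcal B_k$ as a minor of a matching delta-matroid. Lemma 2.4 then supplies its parity oracle. □

The transversal case is the bipartite delta-matroid matching problem, shown to be exponential in general in [10, Theorem 6.1]. Table 1 summarizes our bounds.

**Table 1.** Query complexity, with all delta-matroids simultaneous. The lower bounds hold for every prescribed family whose parameter is at least two.

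| Prescribed | Given by oracle | Goal | Upper bound | Lower bound |
|---|---|---|---|---|
| delta-matroid | matroid | largest common set | $2^{\pi}n^{O(1)}$ | $\Omega(2^{\pi}/\sqrt{\pi})$ |
| matroid | delta-matroid | largest common set | $n^{\tau+O(1)}$ | $\Omega(2^{\tau})$ |
| delta-matroid | delta-matroid | any common set | $n^{\tau+O(1)}$ | $\Omega(2^{\tau})$ |

**Remark 6.3.** With these parameters, the last row does not extend to largest common sets, and the first row does not extend to weights. Take a clique on $a_1,\dots,a_t$ and attach two leaves $b_i,b_i'$ to each $a_i$. Its matching delta-matroid has $\pi=\tau=1$.

Let $\mathcal F$ be obtained from $\mathcal F_{\mathcal T}$ on the pairs $\{b_i,b_i'\}$ by adding all the vertices $a_i$ to every feasible set. A common set of size $2t$ exists if and only if $\mathcal T\ne\emptyset$, and deciding this takes exponentially many queries.

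For weights, delete the vertices $b_i'$ and place the matroids from the proof of Theorem 3.1(ii) on the pairs $\{a_i,b_i\}$. Give weight one to each $b_i$ and zero to each $a_i$. Weight $\lfloor t/2\rfloor$ is attainable exactly when some union of pairs is a base.

Two questions remain open. The first is to find the parameters that govern the two problems in Remark 6.3. The second is whether randomization reduces the bound in Theorem 3.2(i) to $2^{O(\tau)}n^{O(1)}$.
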